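# ATTRACTING CYCLES AND FRACTALS FOR BACKWARD STEP CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward step control is a damping strategy for Newton-type methods with one tolerance $H$. Its convergence theory fixes the initial guess first and then takes $H$ small. We show that this order cannot be reversed, even if one asks only for convergence to some zero from almost every point of a bounded set. All results concern the exact step size rule with exact Newton increments and the Euclidean norm. For all sufficiently large $d$ and all $0<H\le 1/d$, the method has an attracting cycle on $z^d-1$, where the undamped Newton method converges almost everywhere. A single complex polynomial with simple zeros has an attracting cycle for every $H\in(0,\infty]$, and an explicit quintic homeomorphism of $\mathbb R^2$ has one for all small $H$. Moreover, consider any complex polynomial of degree at least three whose zeros are simple and are not the vertices of a nonsquare rectangle. For all small $H$, its unsuccessful initial guesses form a set of Hausdorff dimension greater than one.

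**Key words.** Newton method, backward step control, attracting cycle, Newton fractal

**AMS subject classifications.** 65H04, 65H10, 37N30, 28A80

## 1. Introduction

Let $F:\mathbb R^2\to\mathbb R^2$ be a polynomial map with Jacobian $J$, and put $f=J^{-1}F$. Backward step control, introduced by Potschka [13], iterates the map $\Phi_H(x)=x-t_H(x)f(x)$, where

$$t_H(x)=\min\Big(\big\{t\in(0,1]: t\,|f(x-tf(x))-f(x)|=H\big\}\cup\{1\}\Big).\tag{BSC}$$

The value $H=\infty$ stands for full steps. The iterates are meant to follow the Newton path, which solves $\dot x=-f(x)$ and satisfies $F(x(t))=e^{-t}F(x_0)$. Under the assumptions of [13, Theorem 8.6], every $x_0$ whose path avoids the singularities of $J$ has a threshold $\overline H$ below which the iterates converge to the end of that path.

In practice one tolerance serves many initial guesses. The best candidates for a corresponding theorem are complex polynomials with simple zeros, because their Newton flow fails only on finitely many curves. Indeed, the experiments for $z^5-1$ in [13, Section 12.1] show the Newton fractal giving way to five sectors as $H$ decreases. This suggests two improvements of the theory for a fixed polynomial and a suitable fixed $H$: the method might converge almost everywhere, and its exceptional set might have dimension one. We show that both fail.

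Throughout, $|\cdot|$ is the Euclidean norm, $\mathbb C$ is identified with $\mathbb R^2$, and $\dim$ denotes Hausdorff dimension. An *attracting cycle* is a periodic orbit of period at least two near which $\Phi_H$ is $C^1$ and whose return map has a derivative of spectral radius less than one. Such a cycle attracts an open set. The *basin* of a zero is the set of initial guesses whose iterates converge to it. We write $\mathcal N_H$ for the complement of the union of the basins.

## 2. Contributions

Our main results are three examples of failure on open sets.

- For $z^d-1$ with $d$ sufficiently large, there is an attracting cycle for every $H\in(0,1/d]$. It also attracts points whose distance from the singularity is bounded below independently of $H$ (Theorem 8.1).
- There is one complex polynomial with simple zeros that has an attracting cycle in $|z|<2$ for every $H\in(0,\infty]$ (Theorem 8.2).
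- An explicit real quintic map with one zero and one singular point has an attracting 2-cycle for all small $H$ (Theorem 6.1).

We also prove $\dim\mathcal N_H>1$ for all small $H$ and every complex polynomial of degree at least three with simple zeros, unless the zeros form a nonsquare rectangle. For $z^d-1$ with $d\ge3$, the dimension of each basin boundary stays above a constant greater than one as $H\to0$ (Theorem 9.5). For this family, a relative bound on the step length removes both cycles and fractals (Proposition 10.1).

The orbits that we construct come within $O(H)$ of a singular point, so they do not contradict the theorems of [13]. We do not truncate $J^{-1}$ near singularities. We analyze (BSC), the rule for which the theory is stated, and not the bisection approximation used in the experiments of [13]. We do not compute the degree threshold or the lower bound for the dimension.

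## 3. Summary

Section 4 reviews related work. Section 5 contains a perturbation lemma, which we apply to the real quintic in Section 6. In Section 7 we find a periodic orbit in the limit of infinite degree, and in Section 8 we transfer it to polynomials. Section 9 treats fractals, and Section 10 the relative step bound.

## 4. Existing approaches

The theory of [13] was extended to Hilbert spaces in [14], again with a threshold that depends on the initial guess. Section 2.10 of [14] explains why $H$ must depend on the problem. Our examples show that dependence on the problem alone is not enough. Among other strategies based on the Newton path, the natural monotonicity test can cycle, as Ascher and Osborne showed [2]. The restrictive test of [4] avoids their cycle.

Constant damping gives rational maps, which are studied for small step sizes in [7, 15]. Plaza and Romero [12] construct polynomials with attracting cycles for such maps, and they prove almost everywhere convergence for the extraction of radicals. Pal [11] gives, for each constant step size, a cubic with an attracting cycle. There the polynomial varies with the step size, whereas ours is fixed. McMullen's impossibility theorem [10] does not apply to (BSC), which is not rational in $z$. In fact, generally convergent iterations exist once complex conjugation is allowed [16].

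For adaptive damping, Epureanu and Greenside [5] observe fractal basin boundaries numerically, while Amrein and Wihler [1] observe their reduction under another step size control. Kalantari [8] obtains boundaries of dimension one for a different modification of the Newton method. Section 9 uses the standard technique of topological horseshoes [9].

## 5. The step map

In all our examples the singular points are isolated and $|f|$ tends to infinity at them. For $H<\infty$, a step therefore ends before it meets a singular point, and every orbit with a nonsingular initial point is defined forever.

The map $\Phi_H$ can be discontinuous. We call $x$ *transversal* if $t_H(x)<1$ and $t_H(x)$ is a simple root of the equation in (BSC). For rescaled and limiting rules, transversal likewise means that the first root is simple.

**Lemma 5.1.** *Let $\varphi_j\to\varphi$ in $C^1$ near $\{x_0\}\times[0,s_0]$. Suppose that $\varphi(x_0,s)<0$ for $0\le s<s_0$ and $\varphi(x_0,s_0)=0<\varphi_s(x_0,s_0)$. Then, for $x$ near $x_0$ and large $j$, the first positive zeros $s_j(x)$ of $\varphi_j(x,\cdot)$ and $s(x)$ of $\varphi(x,\cdot)$ are simple and $C^1$ in $x$, and $s_j\to s$ in $C^1$.*

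*Proof.* Choose $\epsilon>0$ with $\varphi_s(x_0,\cdot)>0$ on $[s_0-\epsilon,s_0+\epsilon]$. Then $\varphi(x_0,\cdot)$ is negative on $[0,s_0-\epsilon]$ and positive at $s_0+\epsilon$. These three strict inequalities persist for nearby $x$ and for $\varphi_j$. The first zero is thus the unique zero in $[s_0-\epsilon,s_0+\epsilon]$, and the implicit function theorem gives the rest. □

We apply the lemma to the difference of the squares of the two sides of a step size equation. The variable $x$ may include parameters.

## 6. An explicit cycle in the real plane

**Theorem 6.1.** *The map*

$$F(x,y)=\big(6x^5-4x^3y^2+xy^4-6,\ \ 35x^4y-25x^2y^3+8y^5\big)$$

*is a homeomorphism of $\mathbb R^2$ whose only singular point is the origin. Every Newton path starting off the nonpositive $x$-axis is regular and ends at the zero $(1,0)$. For all sufficiently small $H>0$, the map $\Phi_H$ has an attracting 2-cycle at $\frac H4(1,\pm1)+o(H)$.*

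*Proof.* With $v=y^2-1$, direct computation gives $\det J(1,y)=5N$, where

$$N=8v^4-39v^3+70v^2-21v+72=v^2(8v^2-39v+48)+(22v^2-21v+72).$$

Both quadratics have negative discriminant, so $N>0$. Also $\det J(0,y)=40y^8$. Hence the homogeneous map $F+(6,0)$ is regular off the origin and induces a covering of the circle of directions. The direction $(1,0)$ has exactly one preimage, because $35-25y^2+8y^4>0$. So $F$ is a homeomorphism, and the claim about paths follows from $F(x(t))=e^{-t}F(x_0)$.

Let $V=J^{-1}(1,0)^T$, which is homogeneous of degree $-4$. Euler's identity gives $f(\xi)=\xi/5-6V(\xi)$. Measure lengths in units of $\rho=H/4$, and put $\tau=6t\rho^{-5}$ and $V_\rho(\xi)=V(\xi)-\rho^5\xi/30$. The method becomes

$$\xi_+=\xi+\tau V_\rho(\xi),\qquad \tau\,|V_\rho(\xi_+)-V_\rho(\xi)|=4.\tag{6.1}$$

The bound $t\le1$ is inactive for bounded $\tau$ and small $\rho$.

Consider $\rho=0$. We have

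$$V(1,y)=N^{-1}\big(v(8v+1),\,-2y(9-5v)\big),\qquad V(1,\pm1)=(0,\mp\tfrac14).$$

For $-1\le v\le0$ it holds that $N\ge72-21v$, and so

$$N^2|V(1,y)|^2=324-36v-v^2(259-116v-64v^2)\le324-189v\le N^2/16 .$$

Thus $|V|\le1/4$ on the segment from $(1,1)$ to $(1,-1)$. For $\xi=(1,1)$, the left side of the step size equation is at most $\tau/2$ on $[0,8]$, with equality at $\tau=8$. The first root is therefore $\tau=8$, and $\xi_+=(1,-1)$.

Write $V=(U,-W)$. At $(1,1)$ we have

$$\nabla U=(-1,1)/36,\qquad \nabla W=(-161,17)/144 .$$

The method commutes with reflection in the $x$-axis. The step followed by this reflection is $(\tilde x,\tilde y)=(x+\tau U,\ \tau W-y)$, where

$$\tau\sqrt{(\tilde U-U)^2+(\tilde W+W)^2}=4$$

and $\tilde U,\tilde W$ are evaluated at $(\tilde x,\tilde y)$. At the fixed point $(1,1)$, the $\tau$-derivative of the left side is $1/2+17/72>0$, so the point is transversal. Linearization gives

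$$d\tau=-16(dW+d\tilde W),\qquad d\tilde x=(7\,dx+2\,dy)/9,\qquad d\tilde y=4(dW-d\tilde W)-dy .$$

The derivative of the reflected step is thus

$$\begin{pmatrix}7/9&2/9\\-322/477&151/477\end{pmatrix}.$$

Its trace is $58/53$ and its determinant is $21/53$. The eigenvalues are nonreal and have modulus $\sqrt{21/53}<1$. By Lemma 5.1 and the implicit function theorem, the attracting fixed point persists for small $\rho>0$. Together with its mirror image it forms the cycle. □

## 7. The limit of large degree

For $z^d-1$, write a step as $z_+=z(1+\zeta/d)$, and put $\psi=d\arg z$ and $h=dH/|z|$. We shall see in Section 8 that, inside the unit disc, (BSC) tends to

$$|\zeta|\,|1-e^{-\zeta}|=h,\qquad \zeta=Se^{-\mathrm i\psi},\quad S>0,\tag{7.1}$$

as $d\to\infty$. Let $Z(\psi,h)$ be the solution with least $S$. The angle evolves by

$$T(\psi,h)=\psi+\operatorname{Im}Z(\psi,h),$$

while $\log|z|$ drifts slowly, by $\operatorname{Re}Z/d$ per step. We need a stable periodic orbit of $T$ with zero total drift. It will consist of two inward steps and one long, almost tangential step that cancels both their drift and their expansion.

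Put $q=Z/(e^Z-1)$. Logarithmic differentiation of (7.1) gives

$$(1+\operatorname{Re}q)\,dS/S+\operatorname{Im}q\;d\psi=dh/h.$$

So $(\psi,h)$ is transversal if $1+\operatorname{Re}q>0$. In that case, with $\nu=\operatorname{Im}q/(1+\operatorname{Re}q)$,

$$Z_\psi=-(\nu+\mathrm i)Z,\qquad Z_h=\frac{Z}{h(1+\operatorname{Re}q)},\qquad T_\psi=1-\operatorname{Re}Z-\nu\operatorname{Im}Z.\tag{7.2}$$

In this section $\ell=\log h$, and all estimates are uniform as $h\to\infty$.

**Lemma 7.1 (Inward steps).** *Let $\psi=\pi+\alpha$ with $0\le\alpha\le6/5$. For large $h$, the point is transversal and $Z=-a(1-\mathrm i\tan\alpha)$, where*

$$ae^a\sim h\cos\alpha,\qquad a\sim\ell,\qquad T_\psi\sim\ell/\cos^2\alpha,\qquad Z_\psi=O(\ell),\qquad Z_h=O(1/h).$$

*Proof.* With $a=S\cos\alpha$, equation (7.1) reads $a|e^{a(1-\mathrm i\tan\alpha)}-1|=h\cos\alpha$. This forces $a\to\infty$ and gives the first two estimates. Next,

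$$q=-Z(1+O(e^{-a}))=a-\mathrm ia\tan\alpha+o(1).$$

Hence the point is transversal, $\nu=-\tan\alpha+o(1)$, and (7.2) gives the rest. □

**Lemma 7.2 (Almost tangential steps).** *Let $0<\psi<\pi/2$ and $\frac32\ell\le h\cos\psi\le3\ell$. For large $h$, the point is transversal. With $A=\operatorname{Re}Z$,*

$$A=h\cos\psi+o(1),\qquad \operatorname{Im}Z=-h+o(1),\qquad A_\psi\sim-h,\qquad Z_h=-\mathrm i+o(1),$$

$$T_\psi=1-A-h^2e^{-A}\big(\sin T+O(h^{-1/2})\big).\tag{7.3}$$

*Proof.* Since $A>0$, equation (7.1) gives $S>h/2$. Thus $A\ge\frac34\ell$ and $S=h(1+O(h^{-3/4}))$. It follows in turn that $A=h\cos\psi+o(1)$, that $e^{-A}=O(h^{-3/2})$, and that $S=h+O(h^{-1/2})$. As $\sin\psi=1-O(\ell^2/h^2)$, we obtain the estimate for $\operatorname{Im}Z$. Finally,

$$q=\frac{Ze^{-Z}}{1-e^{-Z}}=Se^{-A}e^{-\mathrm iT}\big(1+O(e^{-A})\big)=O(h^{-1/2}).$$

So the point is transversal and $\nu=-he^{-A}(\sin T+O(h^{-1/2}))$. Now use (7.2). □

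Starting from $\psi_0=\pi+\alpha$, define $\psi_{j+1}=T(\psi_j,h)$ and the real functions $D,E$ by

$$D(\alpha,h)+\mathrm iE(\alpha,h)=\sum_{j=0}^2Z(\psi_j,h).$$

Then $\psi_3=\psi_0+E$, and $D$ is the total drift.

**Proposition 7.3.** *There are points $(\alpha_*,h_*)$ with $0<\alpha_*<6/5$ and arbitrarily large $h_*$ at which $\psi_0,\psi_1,\psi_2$ are transversal and*

$$D=0,\qquad E\in2\pi\mathbb Z,\qquad |1+E_\alpha|<1,\qquad D_\alpha E_h-D_hE_\alpha>0.\tag{7.4}$$

*Proof.* Let $k$ be a large integer and let $\ell$ range over $[\pi k,2\pi k]$. Put $a_j=-\operatorname{Re}Z(\psi_j,h)$ for $j=0,1$.

*Step 1: zero drift.* By Lemma 7.1, the quantity $\beta=\psi_1-\pi=\alpha+a_0\tan\alpha$ increases with $\alpha$. Restrict $\alpha\ge0$ to the interval on which $\beta\le6/5$. There $\alpha=O(1/\ell)$, and a second application of the lemma gives

$$\psi_2=\pi+\beta+a_1\tan\beta,\qquad \Lambda:=\partial_\alpha\psi_2\asymp\ell^2,\qquad \partial_h\psi_2=O(\ell/h).$$

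Since $\tan(6/5)>5/2$, there is a subinterval on which $\psi_2-2\pi k$ sweeps the range of Lemma 7.2. On it, $D=A-a_0-a_1$ passes from $(1+o(1))\ell$ to $-(\frac12+o(1))\ell$. The chain rule gives

$$D_\alpha\sim-h\Lambda,\qquad D_h=O(\ell).\tag{7.5}$$

Hence $D$ has a unique zero $\alpha(h)$ in this subinterval. It is $C^1$ in $h$, with $\alpha'(h)=O(1/(h\ell))$. Along the curve $\alpha=\alpha(h)$ we have $A=a_0+a_1$, so Lemma 7.1 yields

$$\frac{dA}{dh}=O(\ell/h),\qquad h^2e^{-A}\sim\frac{a_0a_1}{\cos\alpha\cos\beta}=O(\ell^2),\qquad \tan\beta=\frac{2\pi k}{\ell}+o(1).\tag{7.6}$$

*Step 2: cancellation of the expansion.* On the same curve define

$$\chi(h)=1-A+h^2e^{-A}\sin\alpha .$$

From (7.6) and $a_0\tan\alpha=\beta-\alpha$ we get

$$\chi'(h)=O(\ell^3/h),\qquad \chi/\ell=\beta/\cos\beta-2+o(1).$$

At $\ell=\pi k$ the last expression tends to $\sqrt5\arctan2-2>0$. At $\ell=2\pi k$ it tends to $\sqrt2\,\pi/4-2<0$. So $\chi$ has a zero $h_0$.

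*Step 3: closing the orbit.* Along the curve, $E$ is continuous and equals $-h+O(\ell)$. Hence $E\in2\pi\mathbb Z$ at some $h_*=h_0+O(\ell)$ in the admissible range. Put $\alpha_*=\alpha(h_*)$. At this point $\chi=O(\ell^4/h)$ and $\sin\psi_3=-\sin\alpha_*$. Equation (7.3) now gives

$$T_\psi(\psi_2,h_*)=\chi+O(\ell^2h^{-1/2})=O(\ell^2h^{-1/2}).$$

Evaluating $T_\psi$ and $Z_h$ at $(\psi_2,h_*)$, we conclude that

$$1+E_\alpha=\Lambda T_\psi=o(1),\qquad E_h=T_\psi\,\partial_h\psi_2+\operatorname{Im}Z_h=-1+o(1).$$

With (7.5), this gives $D_\alpha E_h-D_hE_\alpha\sim h\Lambda>0$. □

## 8. Attracting cycles for complex polynomials

We consider $F(z)=P(z^d)$, where $P$ is a polynomial with simple zeros such that

$$-P(y)/P'(y)=Ku(y),\qquad K\ge\tfrac16,\quad u(0)=1,\quad |u(y)|\le2\ \text{ for }|y|<\tfrac12 .\tag{8.1}$$

For $z^d-1$ we have $K=1$ and $u(y)=1-y$.

**Theorem 8.1.** *For each $\varrho\in(0,1)$ there is $d_0$ with the following property. If $d\ge d_0$, $0<H\le1/d$, and $P$ satisfies (8.1), then $\Phi_H$ has an attracting cycle in $|z|<\varrho$. For $F(z)=z^d-1$, this cycle attracts a nonempty open subset of $\{\varrho<|z|<1\}$.*

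*Proof.* Fix $(\alpha_*,h_*)$ from Proposition 7.3 with $h_*>2/\varrho$, and with $h_*$ so large that $T_\psi>2$ in Lemma 7.1. Put $\varrho_1=(1+\varrho)/2$. All limits below are for $d\to\infty$ and are uniform in $H$ and $P$.

*Step 1: convergence to the limit rule.* For $0<|z|\le\varrho_1$, put $y=z^d$, $\psi=\pi+\alpha=d\arg z$ and $h=dH/|z|$. Since $f(z)=-Kz^{1-d}u(y)/d$, a step is $z_+=z(1+\zeta/d)$ with

$$\zeta=\frac{tKu(y)}{y}=Se^{-\mathrm i\psi}\frac{u(y)}{|u(y)|},\qquad S=\frac{tK|u(y)|}{|y|}.$$

The equation in (BSC) becomes

$$S^2|\Gamma(\zeta)|=h,\qquad \Gamma(\zeta)=\frac1\zeta\left[\Big(1+\frac\zeta d\Big)^{1-d}\,\frac{u\big(y(1+\zeta/d)^d\big)}{u(y)}-1\right].\tag{8.2}$$

The number $y$ and its first derivatives with respect to $(\psi,\log h)$ are $O(d\varrho_1^d)$. Thus $t<1$ for bounded $S$ and large $d$. By Cauchy's estimates, $\Gamma$ tends to $(e^{-\zeta}-1)/\zeta$ together with its first derivatives, locally uniformly in $\zeta$.

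Points with $h\ge h_*/2$ satisfy $|z|<\varrho$. So Lemma 5.1 shows that, near every transversal point $(\psi,h_*)$,

$$d\cdot\log(z_+/z)\to Z(\psi,h)\quad\text{in }C^1.\tag{8.3}$$

*Step 2: the cycle.* Write $E(\alpha_*,h_*)=2\pi j$. By (8.3), the map $e^{-2\pi\mathrm ij/d}\Phi_H^3$ has the form

$$(\alpha,h)\mapsto\big(\alpha+\hat E-2\pi j,\ he^{-\hat D/d}\big)$$

on a fixed neighborhood of $(\alpha_*,h_*)$, where $(\hat D,\hat E)\to(D,E)$ in $C^1$. The Jacobian of $(D,E)$ is invertible by (7.4). For large $d$, the equations $\hat D=0$, $\hat E=2\pi j$ therefore have a solution that tends to $(\alpha_*,h_*)$. It is a fixed point $z_*$, with derivative

$$\mathcal M=\begin{pmatrix}1+\hat E_\alpha&\hat E_h\\-h\hat D_\alpha/d&1-h\hat D_h/d\end{pmatrix}.$$

The eigenvalues satisfy $\lambda_1\to1+E_\alpha\in(-1,1)$ and $\lambda_2\to1$, so both are eventually real. Moreover,

$$(1-\lambda_1)(1-\lambda_2)=\det(I-\mathcal M)=\frac hd\big(D_\alpha E_h-D_hE_\alpha+o(1)\big)>0.$$

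Hence $0<\lambda_2<1$. As $\Phi_H$ commutes with rotation by $2\pi/d$, the point $z_*$ is an attracting fixed point of $\Phi_H^{3d}$. It is not fixed by $\Phi_H$, and its orbit lies in $|z|<\varrho$.

*Step 3: distant initial guesses.* Let $F=z^d-1$ and $S_1=2\sqrt{h_*}+1$. At $\zeta=-S$, the limit of $|\Gamma|$ is $(e^S-1)/S$, which is at least $1$ and has derivative at least $1/2$. Hence there is $\epsilon\in(0,1)$ such that, for large $d$ and all points of the compact wedge

$$\mathcal W=\{0\le\alpha\le\epsilon,\ h\le2h_*,\ |z|\le\varrho_1\},$$

the function $|\Gamma|$ is at least $1/2$ and increasing for $0\le S\le S_1$. By (8.2), these points are transversal and have $S<S_1$. Since $\zeta=-t(1+e^{-\mathrm i\alpha}/|y|)$, for large $d$ they satisfy

$$(1-S_1/d)|z|\le|z_+|<|z|,\qquad \alpha_+\ge\alpha,\qquad \alpha_+=0\ \text{ if }\alpha=0.\tag{8.4}$$

The map $\alpha\mapsto T(\pi+\alpha,h_*)-\pi$ fixes $0$ and has derivative greater than $2$ on $[0,6/5]$. So it sends some $\alpha'\in(0,\epsilon)$ to $\alpha_*$ in $n$ steps within this interval. By (8.3), $\Phi_H^n$ converges in $C^1$ to a local diffeomorphism near $(\alpha',h_*)$. For large $d$, some point of $\mathcal W$ therefore reaches $z_*$ through transversal points.

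Now let $w\in\mathcal W$ with $|w|\le\varrho$, and take $d$ so large that $(1-S_1/d)\varrho_1>\varrho$. On the rectangle $0\le\alpha\le\epsilon$, $|w|\le|z|\le\varrho_1$, the functions $\alpha_+-\alpha(w)$ and $|z_+|-|w|$ satisfy the sign conditions of the Poincaré–Miranda theorem by (8.4). Thus $w$ has a preimage in $\mathcal W$.

The function $|z|-|z_+|$ has a positive minimum on $\mathcal W$. After finitely many preimages we reach a point of modulus greater than $\varrho$. The map $\Phi_H$ is continuous along its orbit, so a whole neighborhood of this point is attracted to the cycle. □

To cover the remaining tolerances, we insert a small full-step cycle. We use the classical example $p(s)=3s^5-10s^3+23s$, usually attributed to Barna [3].

**Theorem 8.2.** *Let $d$ be sufficiently large, and let $\epsilon>0$ be sufficiently small depending on $d$. Then*

$$F(z)=3(z^d-1)^5-10\epsilon^2(z^d-1)^3+23\epsilon^4(z^d-1)$$

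*has simple zeros, and $\Phi_H$ has an attracting cycle in $|z|<2$ for every $H\in(0,\infty]$.*

*Proof.* We have $F(z)=P(z^d)$ with $P(y)=\epsilon^5p((y-1)/\epsilon)$. The zeros of $P$ are simple and close to $1$, so the zeros of $F$ are simple. As $\epsilon\to0$, the function $-P/P'$ tends to $(1-y)/5$ uniformly on $|y|\le1/2$, and it is real at $0$. Thus (8.1) holds for small $\epsilon$, and Theorem 8.1 covers $H\le1/d$.

For larger $H$, substitute $z=1+\epsilon s/d$. Then $\epsilon^{-5}F\to p(s)$ locally uniformly. Since $p(\pm1)=\pm16$, $p'(\pm1)=8$ and $p''(\pm1)=0$, the points $\pm1$ form a superattracting Newton cycle of $p$. Hence the full-step Newton map of $F$ has an attracting 2-cycle near $s=\pm1$.

The derivative $p'=15(s^2-1)^2+8$ has no real zero. Therefore $|f|=O(\epsilon/d)$ when $s$ lies in a fixed convex complex neighborhood of $[-1,1]$. For small $\epsilon$ and all points near the cycle, the left side of the equation in (BSC) is less than $1/d$ for every $t\le1$. So every $H\ge1/d$ gives full steps there. □

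## 9. Newton fractals

Let $F$ be a complex polynomial with simple zeros, and let $c$ be a zero of $F'$ of order $m=d-1\ge1$. After a translation and a rotation, $c=0$ and

$$-f(z)=Kz^{-m}u(z),\qquad K>0,\quad u(0)=1 .$$

Put $z=H\xi$, $\xi=re^{\mathrm i\theta}$ and $\alpha=d\theta-\pi$. A step is $\xi_+=\xi w$, where

$$w=1-\sigma e^{-\mathrm i\tilde\alpha},\qquad \tilde\alpha=\alpha-\arg u(H\xi)=\alpha+O(Hr),$$

and $\sigma$ is the first positive solution of

$$r\sigma\left|w^{-m}\frac{u(H\xi w)}{u(H\xi)}-1\right|=1.\tag{9.1}$$

Here $t=H^dr^d\sigma/(K|u(H\xi)|)$. Below, $r$ and $r\sigma$ are bounded, so $t<1$ for small $H$. Equation (9.1) also makes sense for $H=0$.

We call the $d$ rays $\alpha\in2\pi\mathbb Z$ *incoming*. We work at $\alpha=0$. Rotation to another incoming ray only changes $u$.

### 9.1. Approach and rebound

Near an incoming ray, the iterates approach the singularity. Once they have left a cusp around the ray at small $r$, they rebound to $r\approx1$.

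**Lemma 9.1.** *There are $r_0,\vartheta\in(0,1)$ and $H_0>0$ with the following property. Let*

$$b(r)=0.9\min(r,r_0)^{1/m},\qquad \Omega=\{0<r\le2,\ |\alpha|\le b(r)\}.$$

*For $0\le H\le H_0$, all points of $\Omega$ are transversal, with $|w|\le\vartheta$ and $\operatorname{Re}w>0$. On the sides $\alpha=\pm b(r)$ we have $\pm\arg w>0$, and even $\pm\arg w>\pi/3$ if $r\le r_0$.*

*Proof.* Put $\mu=r^{1/m}$, $\alpha=\mu\gamma$ with $|\gamma|\le0.9$, and $\sigma=1-\mu s$. Let $(r,H)\to(0,0)$. For $4\le s\le1/\mu$ we have $|w|\ge4\mu$, so the left side of (9.1) is at most $2\cdot4^{-m}+r<1$.

For $1/4\le s\le4$ we have $w/\mu\to s+\mathrm i\gamma$, and the left side tends to $(s^2+\gamma^2)^{-m/2}$ together with its $s$-derivative. The first root is thus simple, and

$$w=\mu\big(\sqrt{1-\gamma^2}+\mathrm i\gamma+o(1)\big).$$

Since $\arcsin0.9>\pi/3$, all assertions hold on some cusp $\{r\le r_1,\ |\alpha|\le0.9\mu\}$ for small $H$.

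For $H=0$ and $\alpha=0$, the left side of (9.1) is $r\sigma((1-\sigma)^{-m}-1)$. These points are therefore transversal, with $0<w<1$. By Lemma 5.1, we can choose $r_0\le r_1$ so small that, for $H=0$, all points of $\Omega$ are transversal with $|w|<1$ and $\operatorname{Re}w>0$. For $H=0$, moreover, $\operatorname{Im}w=\sigma\sin\alpha$ has the sign of $\alpha$. On the compact set $\Omega\cap\{r\ge r_0\}$, the required strict inequalities persist for small $H$. □

We decrease $H_0$ so that $u$ is holomorphic and nonzero on $|z|\le3H_0$.

**Lemma 9.2.** *Fix $\eta\in(0,1)$. As $r\to0$, uniformly for $\eta\le|\alpha|\le\pi$ and $0\le H\le H_0$, the point $\xi$ is transversal and*

$$r_+=1+o(1),\qquad \alpha_+=d\pi-m\alpha+o(1)\pmod{2\pi d}.$$

*Proof.* For small $r$ we have $|w|\ge\max(1,\sigma)\sin(\eta/2)$. In terms of the step length $s=r\sigma\in[0,2]$, the left side of (9.1) is therefore $s+O(r)$. For $s\ge1/2$, the factor $w^{-m}$ and its $s$-derivative are $O(r^m)$, so the left side has derivative $1+O(r)$. The first root is simple, and $\xi_+=e^{-\mathrm im\theta}+O(r)$. □

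### 9.2. A dimension bound

A *box* is a set $\{r_1\le r\le r_2,\ \theta_-(r)\le\theta\le\theta_+(r)\}$ with $0<r_1<r_2$ and continuous functions $\theta_-<\theta_+<\theta_-+2\pi$. A *crossing* is a path in the box that joins its sides $\theta=\theta_\pm(r)$.

We write $B\Rightarrow B'$ if all points of $B$ are transversal and every crossing of $B$ has a subpath that is mapped to a crossing of $B'$. For a box $B$ of transversal points, the intermediate value theorem shows that two conditions suffice. The image of $B$ must stay in the radial range of $B'$. In addition, for a continuous choice of argument, the two sides of $B$ must land on or beyond opposite sides of $B'$.

**Lemma 9.3.** *Consider a directed graph on $N\ge1$ boxes whose edges are relations $\Rightarrow$. Suppose that from every box one can reach a box with two disjoint successors. Let $\Lambda\ge3$ be a Lipschitz constant of the step map on each box. Then the points whose orbits stay in the boxes form a set of dimension at least $1+\log2/(N\log\Lambda)$.*

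*Proof.* For each box, fix a shortest route to a branching box, and two disjoint successors of the latter. Fix an initial box with radial range $[r_1,r_2]$. Every word $(i_n)_{n\ge1}$ over $\{0,1\}$ then defines an infinite chain of boxes, whose $n$th choice occurs within $nN$ steps.

Each circular arc that crosses the initial box has nested compact subarcs that follow longer and longer parts of this chain. Choose one point in their intersection, for each arc and each word. Let $X$ be the set of chosen points.

Suppose the words of $\xi,\xi'\in X$ first differ at position $n$. Their orbits then pass through common boxes into two disjoint ones within $nN$ steps. Hence $|\xi-\xi'|\ge\rho\Lambda^{-nN}$ for a fixed $\rho>0$. It follows that

$$\xi\mapsto\Big(|\xi|,\ \sum_ni_n\Lambda^{-nN}\Big)$$

is well defined and Lipschitz on $X$. Its image is the product of $[r_1,r_2]$ with a self-similar Cantor set of dimension $\log2/(N\log\Lambda)$. The dimension of a product is at least the sum of the dimensions, and Lipschitz maps do not increase dimension [6]. □

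For $d=2$, the two incoming rays form a line $L_c$. We call $c$ *straight* if $f$ is tangent to $L_c$ near $c$.

**Lemma 9.4.** *If $\deg F\ge3$ and all critical points are simple and straight, then the zeros of $F$ are the vertices of a nonsquare rectangle.*

*Proof.* For each critical point $c$, the form $(F'/F)\,dz$ is real along $L_c$ near $c$. So $F/F(c)$ is real on $L_c$, and reflection in $L_c$ permutes the zeros. Thus $L_c$ contains their centroid, which we now take as the origin. Also, $|F|$ restricted to $L_c$ has a strict local minimum at $c$.

There are at least two critical points. Let $c\ne0$ be one. Every nonzero critical point $c'\in L_c$ has $L_{c'}=L_c$ and is a local minimum as well. Moving from $c$ along $L_c$, we see that $|F|$ increases strictly until we reach $0$ or infinity. Consequently $F(0)\ne0$, the point $c$ is the only critical point on its open half-line, and $L_0\ne L_c$ if $0$ is critical.

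If the opposite half-line also contains a critical point, then $0$ is a local maximum on $L_c$ and hence critical. In every case, therefore, the zero set has $k\ge2$ axes of symmetry. Since $F(0)\ne0$, the function $F$ is a polynomial in $z^k$. So $0$ is critical, and its simplicity forces $k=2$.

The two axes are $L_0$ and $L_c$, the critical points are exactly $0$ and $\pm c$, and $F$ is a quartic. By monotonicity of $|F|$, neither axis contains a zero. Hence the zeros form a rectangle. It is not a square, because the critical point $0$ is simple. □

**Theorem 9.5.** *Let $F$ be a complex polynomial of degree at least three whose zeros are simple and are not the vertices of a nonsquare rectangle.*

*(i) For all sufficiently small $H>0$, it holds that $\dim\mathcal N_H>1$.*

*(ii) If $F'$ has a multiple zero, there is $\delta>0$ such that $\dim\mathcal N_H\ge1+\delta$ for all sufficiently small $H>0$.*

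*(iii) For $F=z^d-1$ with $d\ge3$, the bound in (ii) also holds for the boundary of each basin.*

*Proof.* We construct orbits that stay within distance $2H$ of a critical point. For small $H$, their initial points belong to $\mathcal N_H$.

Put $\rho_0=1/2$ and $B_j=\Omega\cap\{\rho_j\le r\le2\vartheta^j\}$, where $\rho_{j+1}>0$ is the minimum of $r_+$ over $B_j$ and $0\le H\le H_0$. Since $\alpha_+=\alpha+d\arg w$ and $b$ is nondecreasing, Lemma 9.1 gives $B_j\Rightarrow B_{j+1}$.

Let $I$ be a compact interval on which $0<|\alpha|\le\min(\pi,d\pi/3)$, and put

$$R=\{\alpha\in I,\ \rho_{n+2}\le r\le2\vartheta^{n+1}\}.$$

For large $n$, Lemma 9.1 also gives

$$B_n\Rightarrow R,\qquad B_n\Rightarrow B_{n+1}\Rightarrow R,\qquad R\cap B_{n+1}=\emptyset .\tag{9.2}$$

We make this construction at every incoming ray. It remains to lead $R$ back to the start of such a chain.

*Multiple critical points.* Let $d\ge3$ and $I=[\pi/(2m),\pi]$. By Lemma 9.2, the image of $R$ is close to the unit circle for large $n$. Its sides land at $\alpha_+=\pi+o(1)$ and $\alpha_+\ge5\pi/2+o(1)$. Thus $R\Rightarrow B_0$ for the box $B_0$ of the next incoming ray, $\alpha=2\pi$.

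The resulting graph satisfies Lemma 9.3 and does not depend on $H\in[0,H_0]$. By Lemma 5.1 and compactness, the Lipschitz constant can be chosen independently of $H$ too. This proves (ii).

For $z^d-1$, every positive real initial guess converges to $1$. Indeed, the iterates increase while they are below $1$. Above $1$, they decrease and stay above $1$, by convexity. The step sizes are bounded below on compact subsets of $(0,\infty)$, so the limit is a zero.

Every infinite chain in our graph visits the box $R$ of each ray infinitely often, and one of these boxes has a side on the positive real axis. Hence each of the nested subarcs in the proof of Lemma 9.3 meets the basin of $1$. We may therefore choose all points of $X$ in the closure of this basin. As they lie in no basin, they lie on its boundary. Rotational symmetry gives (iii).

*Simple critical points.* By Lemma 9.4 and (ii), it remains to treat a simple critical point that is not straight. Here $d=2$, and the incoming rays form the imaginary axis. Put $v(z)=(u(z)-1)/z$. The analytic function $\operatorname{Re}v(\mathrm iy)$ does not vanish identically, so for small $H_0$ it has no zero with $0<|y|\le2H_0$.

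Consider the upper ray, and suppose that $\operatorname{Re}v(\mathrm iy)>0$ there. The other sign and the lower ray are mirror images of this case. At $\xi=x+\mathrm iy\in\Omega$, the step has direction $1/\xi+Hv(H\xi)$, with real part

$$x/r^2+H\operatorname{Re}v(\mathrm iHy)+O(H^2|x|).$$

For small $H>0$, this is positive whenever $x\ge0$, that is, whenever $\alpha\le0$.

Fix such an $H$. The segment $B_0\cap\{\alpha=0\}$ is mapped into $x>0$. By continuity, there is $\eta>0$ with $2\eta<b(1/2)$ such that $B_0\cap\{\alpha=2\eta\}$ is mapped into $x\ge\eta$. Define the boxes

$$B_0'=B_0\cap\{\alpha\ge2\eta\},\qquad B_j'=B_j\cap\{x\le\eta\}\quad(j\ge1).$$

Each point on a side of $B_j'$ either lies on the corresponding side of $B_j$ or is mapped into $x\ge\eta$. Hence $B_j'\Rightarrow B_{j+1}'$. Moreover, $B_j'=B_j$ once $2\vartheta^j\le\eta$.

By Lemma 9.2, a rebound takes the coordinate $\alpha$ at one ray to $-\alpha+o(1)$ at the opposite ray. Choose $I=[-2,-\eta]$ at the lower ray. For large $n$, its box $R$ satisfies $R\Rightarrow B_0'$ for the upper ray. The mirrored construction leads from the upper ray back to the lower one. Together with (9.2), this gives a graph as in Lemma 9.3, which proves (i). □

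## 10. A relative safeguard

The constructions near singular points use the fact that $H$ is an absolute length, while the nonlinearity there has no smallest scale. For $z^d-1$, a relative bound on the step restores the basins of the Newton flow exactly. The bound is inactive near the zeros.

**Proposition 10.1.** *Let $F=z^d-1$ with $d\ge2$, let $H\in(0,\infty]$, and use the step size*

$$t=\min\{t_H(z),\ |z|/(2d|f(z)|)\}.$$

*Then every $z_0$ with $z_0^d\notin(-\infty,0]$ converges to the nearest zero.*

*Proof.* By symmetry, assume that $\psi=d\arg z\in(-\pi,\pi)$. With $y=z^d$, the step is $z_+=z(1+\zeta/d)$, where $\zeta=t(1/y-1)$ and $|\zeta|\le1/2$. In particular, $t/|y|\le3/2$. The change of $\psi$ has the sign of $-\psi$, and

$$\tfrac45|\operatorname{Im}\zeta|\le|\psi_+-\psi|\le\tfrac43|\operatorname{Im}\zeta|\le2|\sin\psi| .$$

So $|\psi|$ never increases, and the iterates stay in their sector. Next, $|(1+\zeta/d)^d-1-\zeta|\le|\zeta|/2$ gives

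$$|F(z_+)-(1-t)F(z)|\le\tfrac t2|F(z)|.$$

If $\sum t_k=\infty$, then $F(z_k)\to0$ and we are done. Otherwise $y_k$ converges. Its limit must be $0$, because $t$ is bounded below on compact sets that avoid the origin.

When $|y|\le1/2$, a step can decrease $|z|$ only if $\operatorname{Re}\zeta<0$, which requires $\pi/3\le|\psi|\le|\psi_0|<\pi$. For such steps $|\zeta|=O(|\operatorname{Im}\zeta|)$, and $\psi$ does not change sign because it moves by at most $2/3$. So the decrease of $\log|z|$ is at most a constant times the decrease of $|\psi|$. The total decrease is finite, which contradicts $y_k\to0$. □

## 11. Conclusions

The convergence theory of backward step control cannot be strengthened to almost everywhere convergence with a tolerance that depends only on the problem and on a bounded set of initial guesses. This fails already for a complex polynomial with simple zeros. On $z^d-1$ with large $d$, small tolerances create open sets of failure that the undamped method does not have. On $z^5-1$, the basin boundaries keep a dimension bounded away from one as $H\to0$.

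We have not determined the least degree in Theorem 8.1, and in particular we do not know whether $z^5-1$ has attracting cycles for small $H$. The behavior of the bisection realization, whose step size predictor adds a state variable, also remains open.

## References

[1] M. Amrein and T.P. Wihler. An adaptive Newton-method based on a dynamical systems approach. *Commun. Nonlinear Sci. Numer. Simul.*, 19, 2014. arXiv:1607.01280.

[2] U. Ascher and M.R. Osborne. A note on solving nonlinear equations and the natural criterion function. *J. Optim. Theory Appl.*, 55:147–152, 1987.

[3] B. Barna. Über die Divergenzpunkte des Newtonschen Verfahrens zur Bestimmung von Wurzeln algebraischer Gleichungen II. *Publ. Math. Debrecen*, 4:384–397, 1956.

[4] H.G. Bock, E.A. Kostina, and J.P. Schlöder. On the role of natural level functions to achieve global convergence for damped Newton methods. In *System Modelling and Optimization*, pages 51–74. Kluwer, 2000.

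[5] B.I. Epureanu and H.S. Greenside. Fractal basins of attraction associated with a damped Newton's method. *SIAM Rev.*, 40:102–109, 1998.

[6] K. Falconer. *Fractal Geometry: Mathematical Foundations and Applications*. Wiley, second edition, 2003.

[7] M. Flexor and P. Sentenac. Algorithmes de Newton généralisés. *C. R. Acad. Sci. Paris Sér. I Math.*, 308:445–448, 1989.

[8] B. Kalantari. The robust Newton method for polynomials and its polynomiography. arXiv:2003.00372.

[9] J. Kennedy and J.A. Yorke. Topological horseshoes. *Trans. Amer. Math. Soc.*, 353:2513–2530, 2001.

[10] C. McMullen. Families of rational maps and iterative root-finding algorithms. *Ann. of Math.*, 125:467–493, 1987.

[11] S. Pal. Relaxed Newton's method as a family of root-finding methods: dynamics and convergence. arXiv:2603.11591, 2026.

[12] S. Plaza and N. Romero. Attracting cycles for the relaxed Newton's method. *J. Comput. Appl. Math.*, 235:3238–3244, 2011.

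[13] A. Potschka. Backward step control for global Newton-type methods. *SIAM J. Numer. Anal.*, 54:361–387, 2016.

[14] A. Potschka. Backward step control for Hilbert space problems. *Numer. Algorithms*, 81:151–180, 2019. arXiv:1608.01863.

[15] D. Saupe. Discrete versus continuous Newton's method: a case study. *Acta Appl. Math.*, 13:59–80, 1988.

[16] M. Shub and S. Smale. On the existence of generally convergent algorithms. *J. Complexity*, 2:2–11, 1986.
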